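# On Communication Cost of Distributed Statistical Estimation with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds $n$ samples from a $d$-dimensional spherical Gaussian, and the mean must be estimated as accurately as if the data were pooled. Classically this takes $\Theta(md)$ bits. We determine the cost, up to logarithmic factors, when the machines may share entanglement or exchange qubits: it is $\tilde\Theta(d\sqrt m+m)$. We also determine the tradeoff between communication and squared loss.

Our main result is the lower bound, which allows arbitrary multipartite entanglement and any number of rounds. It follows from a dimension-free strong data processing inequality. If each coordinate of the mean is at most $\delta$ times the noise level of one machine, then under any product prior each transmitted bit carries at most $4\delta$ bits about the mean. The classical coefficient is of order $\delta^2$. The proof uses matrix spectral factorization to obtain a reverse hypercontractive inequality for any number of entangled parties.

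The matching protocol sends one classical message from each machine to a classical center. When $m\ge d^2$, the average message has $O(\log^2 m)$ bits, whereas classical machines need $\Omega(d)$ bits each.

## 1 Introduction

Large data sets are usually stored on many machines, and moving information between them can cost more than processing it. A line of work [1, 2, 3, 4] asks how many bits must be moved to solve a statistical problem. Garg, Ma and Nguyen [1] isolated the role of the dimension. Their direct-sum theorem shows that the coordinates of a Gaussian mean must be paid for separately. One coordinate costs about $m$ bits, so $d$ coordinates cost about $md$ bits. Braverman et al. [4] later removed the remaining logarithmic gap.

These bounds allow the machines unlimited computation, interaction and shared randomness. They assume, however, that whatever the machines share is classical.

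*How does the communication cost grow with the dimension when the machines are entangled?*

We give two results that together answer this question up to logarithmic factors.

1. **Lower bound for all protocols.** Reaching the centralized loss takes $\Omega(d\sqrt m+m)$ bits or qubits. The shared state and the number of rounds are unrestricted.
2. **Upper bound for simultaneous protocols.** With shared entanglement, $\tilde O(d\sqrt m+m)$ classical bits sent in one round suffice. In particular, $\sqrt m$ coordinates cost about as much as one.

In the problem we study, every machine receives $n$ samples from $\mathcal N(\theta,\sigma^2I_d)$ with $\theta\in[-1,1]^d$. Pooling the data gives squared loss $d\sigma^2/(mn)$. The table lists the cost of coming within a constant factor of this loss, taking $\sigma^2=n$ for simplicity.

| Model | Communication | Source |
|---|---|---|
| Classical, any number of rounds | $\Theta(md)$ | [1, 4] |
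| Simultaneous qubits, no entanglement among machines | $\Omega(md)$ | Theorem 3.5 |
| Any entanglement, bits or qubits, any number of rounds | $\Omega(d\sqrt m+m)$ | Corollary 3.2 |
| Simultaneous bits, entangled machines | $O(d\sqrt{m\log m}+m\log m\log 2d)$ | Theorem 3.4 |

For $d\ge m$ the last two rows differ by a factor $O(\sqrt{\log m})$.

**Communication Lower Bound via Data Processing.** The classical proofs show that a bit sent by a machine with a weak signal says little about $\theta$. They rely on the inputs remaining independent given $\theta$ and the transcript. Entanglement destroys this independence, and our protocol shows that the conclusion fails as well.

Two-party quantum methods, such as Razborov's [5], do not apply directly. If the machines are merged into two groups, the problem costs only $\tilde O(d)$ bits. Nor is any small group of machines indispensable, since the samples are identically distributed. Discrepancy bounds for many parties are known for special shared states, such as GHZ states and EPR pairs [6], but general states can increase multiparty correlations by unbounded factors [7].

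We instead prove a version of Borell's reverse hypercontractivity [8] for a tensor product of positive operators evaluated in an arbitrary state. Its constant is independent of the number of parties, the dimension and the amount of entanglement. Reverse hypercontractivity has been used before for classical and quantum converse bounds [9, 10], and treating an acceptance probability as an analytic function of a correlation parameter is in the spirit of [5]. The new step is to apply the Wiener–Masani factorization [11] to each machine separately. This converts a bound that holds only on average into an operator-norm bound, which survives tensor products.

**Protocol via Entangled Dithers.** Entanglement was proposed for distributed mean computation by Grover [12]. It saves a logarithmic factor for a problem about modular sums [13]. Recent work on quantum all-reduce obtains constant-factor savings when the value of the aggregate must be delivered [14]. An exponential advantage of entangled classical messages over unentangled quantum ones is known for a multiparty hidden matching problem [15]. Theorems 3.4 and 3.5 give such an advantage, per machine, for mean estimation.

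The change from $\delta^2$ to $\delta$ resembles amplitude estimation [16]. Here, though, one coordinate still costs $\Omega(m)$, and the saving appears only when many coordinates are handled together. Our machines share a superposition of dithers whose sum is small. This is the split squeezed state used for distributed sensing by Zhuang, Zhang and Shapiro [17]. Each machine's share essentially lies in a small subspace. We can therefore report a measurement of it in few bits, using a one-shot form of Winter's measurement compression [18].

## 2 Problem Setup, Notations and Preliminaries

**Estimation problem.** Write $\sigma_0=\sigma/\sqrt n$. The sample mean is sufficient, so we take the input of machine $j$ to be $X_j\sim\mathcal N(\theta,\sigma_0^2I_d)$, independently over $j\in[m]$. The loss of an estimator is
$$R=\sup_{\theta\in[-1,1]^d}\mathbb E\|\hat\theta-\theta\|^2 .$$

**Entangled protocols.** There are $m$ machines and a center, called party $0$, which has no input. The parties have private randomness and public randomness $R_{\rm pub}$. They share a unit vector $\psi\in\mathcal H_0\otimes\cdots\otimes\mathcal H_m$, where the $\mathcal H_j$ are separable Hilbert spaces. The state may depend on $R_{\rm pub}$ but not on $\theta$ or the data.

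Communication uses a blackboard. Its contents and $R_{\rm pub}$ determine whether the protocol stops and, if not, who speaks next. The speaker applies a two-outcome quantum instrument to its register and writes the outcome. The instrument may depend on the speaker's input, its randomness and the blackboard. At the end the center measures its register to produce $\hat\theta$.

We write $Y$ for the transcript. The communication cost is $B=\sup_\theta\mathbb E|Y|$. A protocol is *simultaneous* if each machine sends one message without seeing the others.

A qubit can be teleported using two blackboard bits. Our lower bounds therefore cover quantum messages, with a loss of a factor two.

**Product form of a transcript.** Fix $R_{\rm pub}$, and let $O$ be a finite-valued function of $\hat\theta$. Along a fixed transcript $y$, the operations of each party compose to a completely positive, trace-nonincreasing map. Apply the adjoint maps to the identity and average over private randomness. This gives
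$$\Pr[Y=y,O=o\mid X=x]=\big\langle\psi,\;C_{y,o}\otimes F_{1,y}(x_1)\otimes\cdots\otimes F_{m,y}(x_m)\,\psi\big\rangle, \tag{1}$$
where $0\preceq F_{j,y}\preceq I$, $C_{y,o}\succeq0$ and $\sum_oC_{y,o}\preceq I$.

**Information.** Entropies are in nats. Given $R_{\rm pub}$, the complete transcripts form a prefix-free set. Hence $H(Y\mid R_{\rm pub})\le B\ln2$ under any prior on $[-1,1]^d$.

**Gaussian noise operator.** Let $\gamma=\mathcal N(0,I_d)$, and let $h_\alpha$ be the orthonormal Hermite basis of $L^2(\gamma)$. In one variable, $e^{zw-z^2/2}=\sum_l z^lh_l(w)/\sqrt{l!}$. For $|s|<1$ define
$$T_sF(u)=\mathbb E_{G\sim\gamma}F\big(su+\sqrt{1-s^2}\,G\big).$$
By Mehler's formula, the density of $\mathcal N(su,(1-s^2)I_d)$ with respect to $\gamma$ lies in $L^2(\gamma)$ and has Hermite coefficients $s^{|\alpha|}h_\alpha(u)$.

We use two published results about matrices.

**Fact 1 (spectral factorization [11]).** *Let $W$ be a measurable Hermitian matrix function on the unit circle with $cI\preceq W\preceq CI$, where $0<c\le C$. There is a holomorphic matrix function $L$ on the open unit disc such that $L$ and $L^{-1}$ are bounded and the radial limits satisfy $LL^\dagger=W$ almost everywhere.*

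**Fact 2 (matrix Chernoff bound [19]).** *Let $E_1,E_2,\dots$ be finitely many independent positive semidefinite $D\times D$ matrices with $\|E_l\|\le\Lambda$ and $\sum_l\mathbb EE_l\preceq MI$. For $0<\varepsilon\le1$,*
$$\Pr\Big[\big\|\textstyle\sum_lE_l\big\|>(1+\varepsilon)M\Big]\le De^{-\varepsilon^2M/(3\Lambda)}.$$

## 3 Main Results

### 3.1 Lower bound via an entangled data processing inequality

Our main theorem bounds what the center can learn about $\theta$, whatever task it is trying to solve.

**Theorem 3.1 (Data processing).** *Let $\theta$ have independent coordinates in $[-\delta\sigma_0,\delta\sigma_0]$. Every entangled protocol satisfies*
$$I(\theta;Y,\hat\theta\mid R_{\rm pub})\le\min\{1,4\delta\}\cdot H(Y\mid R_{\rm pub}).$$

The bound has no additive term and does not depend on $m$, $d$, $\psi$ or the number of rounds.

To state the tradeoff, we express the loss through the number $k$ of machines whose pooled data would achieve it.

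**Corollary 3.2.** *Suppose an entangled protocol has loss at most $R\le d/16$ and communication cost $B$. Put $k=d\sigma^2/(nR)$. Then*
$$B\ge\max\Big\{\frac d2,\ \frac{d\sqrt k}{25},\ \frac k{500}\Big\}.$$
*In particular, when $\sigma^2/(mn)$ is below a small constant, loss $O(d\sigma^2/(mn))$ requires $B=\Omega(d\sqrt m+m)$.*

### 3.2 Matching upper bound

We first give a protocol that averages arbitrary bounded vectors.

**Theorem 3.3.** *Let $m\ge3$ and $0<\eta\le1/2$. There is a simultaneous entangled protocol with a classical center that has the following properties.*

- *For all inputs $x_j\in\mathbb R^d$ with $\|x_j\|^2\le d$, its output is within total variation distance $\eta$ of $\mathcal N\big(\frac1m\sum_jx_j,\frac1mI_d\big)$.*
- *Each machine holds $O(q)$ qubits and sends $O(q)$ bits, where*
$$q=d\sqrt{\frac{\log m}{m}}+\log\frac m\eta\cdot\log 2d .$$

**Theorem 3.4.** *For every integer $1\le k\le m$ there is a simultaneous entangled protocol with a classical center, loss $O(d\sigma^2/(nk))$, and communication cost*
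$$O\Big(d\sqrt{k\log 2k}+k\log 2k\,\log 2d+d\log 2k\,\log\big(2+\sqrt n/\sigma\big)\Big).$$

The last term pays for a rough location of $\theta$. It is absorbed by the first term whenever $\sigma_0\ge2^{-k^{1/3}}$.

**Remark 1.** The optimal cost of loss $d\sigma^2/(nk)$ is thus $\tilde\Theta(d\sqrt k+k)$, compared with $\tilde\Theta(dk)$ classically. For $k\le\min\{m,d^2\}$ the loss falls like $B^{-2}$, up to logarithms, whereas classically it falls like $B^{-1}$.

**Remark 2.** Prior entanglement can be replaced by one round of qubits. The center prepares the state and sends each machine its register. By Theorem 3.3 this does not change the order of the cost.

**Remark 3.** Theorem 3.1 is optimal up to a factor $O(\sqrt{\log(1/\delta)})$. Take $\sigma_0=1$, $\delta\le1/2$, and $d\ge m=k=\lceil C/\delta^2\rceil$ for a large constant $C$. The protocol of Theorem 3.4 then costs $O(d\sqrt{\log(1/\delta)}/\delta)$. By the calculation in Appendix B, it learns $\Omega(d)$ bits about a uniform $\theta\in\{\pm\delta\}^d$.

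### 3.3 Lower bound for simultaneous protocols with unentangled machines

In one round, the saving requires entanglement among the machines.

**Theorem 3.5.** *Suppose machine $j$ sends one message of $q_j$ qubits to the center and receives nothing. Suppose that, given $R_{\rm pub}$, the initial state is a tensor product over $j$ of finite-dimensional states shared by machine $j$ and the center. If the loss is at most $R\le d/20$, then $\sum_jq_j\ge dk/6$, where $k=d\sigma^2/(nR)$.*

## 4 Proof sketches

Complete proofs are in the appendices.

### 4.1 Proof sketch of Theorem 3.1 and Corollary 3.2

The main lemma says that a common random shift of the inputs cannot make a transcript much less likely, on a logarithmic average.

**Lemma 1 (Reverse hypercontractivity for entangled parties).** *For every $0<a\le3/4$ there are a number $0<\beta<4a/3$ and a probability measure $\nu$ on $\{s\in\mathbb R:a\le|s|<1\}$ with the following property. Let $m$ and $d$ be arbitrary, and let $\psi\in\mathcal H_0\otimes\cdots\otimes\mathcal H_m$ be a unit vector. Let $F_j$ be measurable functions from $\mathbb R^d$ to operators on $\mathcal H_j$ with $0\preceq F_j\preceq I$. Put*
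$$p(s,u)=\big\langle\psi,\;I\otimes T_sF_1(u)\otimes\cdots\otimes T_sF_m(u)\,\psi\big\rangle,$$
*and let $p_0=p(0,u)$, which does not depend on $u$. Then, for independent $S\sim\nu$ and $U\sim\gamma$,*
$$\ln p_0\le(1-\beta)\,\mathbb E\ln p(S,U).$$

We continue $T_sF_j(u)$ to complex $s$ in a disc with two real slits starting at $\pm a$. Seen from the origin, the slits carry all but a fraction $\beta$ of the harmonic measure.

We would like to bound each factor by $1$ on the rest of the boundary. There, however, $T_sF_j(u)$ is bounded only on average over $u$, and its operator norm may be huge for every $u$. Fact 1 lets us divide it by a holomorphic matrix function that enforces the required bound. The price of this division appears at the origin. It is bounded by a sum of one-machine terms evaluated in a state that does not depend on $u$, so the average bound suffices to control it.

The second lemma says that such a shift erases half of the information about $\theta$. It is a standard comparison with an erasure channel (see [20]).

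**Lemma 2.** *Let $\theta$ have independent coordinates in $[-\delta,\delta]$, and let $U\sim\gamma$ be independent of $(\theta,Z)$. If $|s|\ge3\delta/2$, then $I(\theta+sU;Z)\le\frac12I(\theta;Z)$.*

We apply Lemma 1 to each transcript and average. Replacing $\theta$ by its shifted version then raises the conditional entropy of the transcript by only $O(\delta)H(Y)$. By Lemma 2 it raises this entropy by at least $\frac12I(\theta;Y)$. Comparing the two gives Theorem 3.1. Corollary 3.2 uses a uniform prior on the corners of a small cube.

### 4.2 Proof sketch of Theorems 3.3 and 3.4

Let $N_1,\dots,N_m$ be Gaussian dithers, each of variance about $1$ per coordinate, whose sum has variance only $\lambda m$. From the vectors $N_j+\sqrt\lambda\,x_j$ the center obtains the average of the $x_j$ with noise of variance $1/m$.

The machines share the square root of the joint density of the dithers as a quantum state. As a function of any one dither, this state is close to a polynomial of degree about $d/(\lambda m)$. One register therefore needs about $d\log m/(\lambda m)$ qubits.

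Each machine measures its register to select $N_j+\sqrt\lambda\,x_j$ from a public random codebook. The shift enlarges the codebook by a factor $e^{O(\lambda d)}$. The two costs balance at $\lambda\approx\sqrt{\log m/m}$.

For Theorem 3.4 the machines average bounded periodic functions of their inputs, and a few of them identify the correct period. This division into a rough and a periodic estimate follows the simultaneous protocol of [4].

### 4.3 Proof sketch of Theorem 3.5

The center holds a product state, so quantum Fisher information adds over the machines. A message of $q$ qubits contributes $O(q/\sigma_0^2)$, summed over all coordinates. This combines the Fisher information method of [21] with Nayak's argument for random access codes [22].

## 5 Conclusion

With entanglement or quantum messages, Gaussian mean estimation costs $\tilde\Theta(d\sqrt m+m)$. The lower bound follows from a data processing inequality that holds for every shared state. We have not closed the logarithmic gaps between the bounds.

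The sparse case remains open. For $s$-sparse means the classical tradeoff is $B\cdot R\gtrsim sd\sigma^2/n$ [4]. Corollary 3.2 gives the case $s=d$ of the following statement, and Grover search suggests the dependence on $s$.

**Conjecture 1.** *If an entangled protocol estimates every $s$-sparse $\theta\in[-1,1]^d$ with loss $R\le s\min\{1,\sigma^2/n\}/16$, then $B^2R\gtrsim s^2d\sigma^2/n$, up to logarithmic factors.*

## A Reverse Hypercontractivity for Entangled Parties: Proof of Lemma 1

**Reductions.** Suppose functions $p^{(l)}$ with values in $[0,1]$ satisfy the claimed inequality and converge pointwise to $p$. Since $\ln p^{(l)}\le0$, Fatou's lemma gives $\limsup_l\mathbb E\ln p^{(l)}\le\mathbb E\ln p$. So $p$ satisfies the inequality too.

We may therefore approximate $\psi$ by unit vectors supported on finite-dimensional local subspaces, and compress each $F_j$ to its subspace. We may also replace $F_j$ by $(1-\varepsilon)F_j+\varepsilon I$. From now on all spaces are finite-dimensional and $\varepsilon I\preceq F_j\preceq I$.

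**Step 1: the measure $\nu$.** Put
$$r=3/\pi,\qquad b=a/r<1,\qquad \kappa=\tfrac12(b+1/b)>1 .$$
The map $J(\zeta)=\frac12(\zeta+1/\zeta)$ sends the open unit disc conformally onto the Riemann sphere minus $[-1,1]$. Hence
$$\varphi(\zeta)=r\,J^{-1}\big(\kappa J(\zeta)\big)$$
is holomorphic on the disc, with $\varphi(0)=0$ and $|\varphi|<r<1$.

Let $\Gamma=\{t\in[0,2\pi):\kappa|\cos t|>1\}$. We have $J(e^{it})=\cos t$ and $J(b)=\kappa$. So for $t\in\Gamma$ the radial limit $\varphi(e^{it})$ is real, with modulus in $[a,r]$. The complement of $\Gamma$ has normalized measure
$$\beta=\frac2\pi\arcsin\frac1\kappa=\frac4\pi\arctan b<\frac{4a}3 .$$
Let $\nu$ be the law of $\varphi(e^{it})$ for $t$ uniform on $\Gamma$. Both $\beta$ and $\nu$ depend only on $a$.

**Step 2: analytic continuation.** Expand $F_j=\sum_\alpha\hat F_{j,\alpha}h_\alpha$, where the coefficients are Hermitian matrices. Put $\bar F_j=\mathbb E_\gamma F_j$ and
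$$A_j(z,u)=\sum_\alpha z^{|\alpha|}\hat F_{j,\alpha}h_\alpha(u).$$
For each $u$, Mehler's formula and Cauchy–Schwarz show that the series converges locally uniformly on $|z|<1$. It equals $T_zF_j(u)$ for real $z$, and $A_j(0,u)=\bar F_j$. Orthogonality gives, for all $|z|<1$,
$$\mathbb E_UA_j(z,U)=\bar F_j,\qquad
\mathbb E_U\big[A_j(z,U)A_j(z,U)^\dagger\big]=\sum_\alpha|z|^{2|\alpha|}\hat F_{j,\alpha}^2\preceq\mathbb E_\gamma F_j^2\preceq\bar F_j. \tag{2}$$

**Step 3: factorization.** Fix $u$ and $\eta>0$. The function $B_j(\zeta)=A_j(\varphi(\zeta),u)$ is bounded and holomorphic. Using its radial limits, define
$$W_j(t)=\begin{cases}B_j(e^{it}),&t\in\Gamma,\\ B_j(e^{it})B_j(e^{it})^\dagger+\eta I,&t\notin\Gamma.\end{cases}$$
This function is Hermitian, bounded, and at least $\min\{\varepsilon,\eta\}I$. Fact 1 gives $W_j=L_jL_j^\dagger$.

Set $K_j=L_j^{-1}B_j$, which is bounded and holomorphic. Almost everywhere on the circle, $K_j^\dagger K_j=B_j^\dagger W_j^{-1}B_j$. Therefore
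$$K_j^\dagger K_j=T_{\varphi(e^{it})}F_j(u)\ \text{ on }\Gamma,\qquad K_j^\dagger K_j\preceq I\ \text{ off }\Gamma .$$

The vector function $v(\zeta)=\big(I\otimes K_1(\zeta)\otimes\cdots\otimes K_m(\zeta)\big)\psi$ is bounded and holomorphic, so $\ln\|v\|^2$ is subharmonic and bounded above. On $\Gamma$ we have $\|v(e^{it})\|^2=p(\varphi(e^{it}),u)$, and off $\Gamma$ we have $\|v(e^{it})\|\le1$. Thus
$$\ln\|v(0)\|^2\le\int_0^{2\pi}\ln\|v(e^{it})\|^2\,\frac{dt}{2\pi}\le(1-\beta)\,\mathbb E_S\ln p(S,u). \tag{3}$$

**Step 4: the value at the origin.** Let $\bar W_j(u)=\int W_j(t)\,dt/2\pi$. Since $L_j(0)$ is the average of the boundary values of $L_j$, Cauchy–Schwarz gives $L_j(0)L_j(0)^\dagger\preceq\bar W_j(u)$. Define
$$V_j(u)=\bar F_j^{-1/2}\,\bar W_j(u)\,\bar F_j^{-1/2}.$$
Inversion reverses the order of positive definite matrices, so
$$K_j(0)^\dagger K_j(0)=\bar F_j\big(L_j(0)L_j(0)^\dagger\big)^{-1}\bar F_j\succeq\bar F_j^{1/2}V_j(u)^{-1}\bar F_j^{1/2}. \tag{4}$$

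Now let
$$\chi=p_0^{-1/2}\big(I\otimes\bar F_1^{1/2}\otimes\cdots\otimes\bar F_m^{1/2}\big)\psi .$$
This is a unit vector that does not depend on $u$. Regard $V_j(u)$ as acting on the $j$th tensor factor, so that these operators commute. Take the tensor product of the inequalities (4), then apply Jensen's inequality and $\ln V\preceq V-I$:
$$\|v(0)\|^2\ge p_0\big\langle\chi,e^{-\sum_j\ln V_j(u)}\chi\big\rangle\ge p_0\exp\Big(-\sum_j\big\langle\chi,(V_j(u)-I)\chi\big\rangle\Big).$$
Together with (3), this gives for every $u$
$$\ln p_0-\sum_j\big\langle\chi,(V_j(u)-I)\chi\big\rangle\le(1-\beta)\,\mathbb E_S\ln p(S,u). \tag{5}$$

The factors $L_j$ do not appear in (5), so they need not be chosen measurably in $u$. By (2), $\mathbb E_U\bar W_j(U)\preceq\bar F_j+\eta I$. Hence $\mathbb E_UV_j(U)-I\preceq(\eta/\varepsilon)I$. Averaging (5) over $U$ yields
$$\ln p_0-m\eta/\varepsilon\le(1-\beta)\,\mathbb E\ln p(S,U).$$
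Letting $\eta\to0$ proves the lemma. ∎

## B Communication Lower Bound: Proof of Theorem 3.1 and Corollary 3.2

**Proof of Lemma 2.** Let $f$ be the density of $\mathcal N(0,s^2)$. For $|t|\le\delta$ we have $f(x-t)\ge f(|x|+\delta)$. The right side has integral $2\Phi(-\delta/|s|)\ge2\Phi(-2/3)>1/2$, where $\Phi$ is the standard normal distribution function.

So each coordinate of $\theta+sU$ can be generated as follows. With probability $1/2$ draw it from a fixed distribution, and otherwise from a distribution depending on $\theta_i$. Thus $\theta+sU$ can be generated from $(A,\theta_A)$, where $A\subseteq[d]$ is uniformly random and independent of $(\theta,Z)$. It follows that
$$I(\theta+sU;Z)\le\mathbb E_AI(\theta_A;Z)=\tfrac12\mathbb E_A\big[I(\theta_A;Z)+I(\theta_{A^c};Z)\big]\le\tfrac12I(\theta;Z).$$
The last step uses the independence of $\theta_A$ and $\theta_{A^c}$. ∎

**Proof of Theorem 3.1.** Rescale so that $\sigma_0=1$, and fix $R_{\rm pub}$. We may assume $H(Y)<\infty$. Mutual information is a supremum over finite quantizations. So it suffices to bound $\mathcal I=I(\theta;Z)$ for $Z=(Y,O)$, where $O$ is a finite-valued function of $\hat\theta$.

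In the notation of (1), put $\pi(y,o)=\langle\psi,(C_{y,o}\otimes I)\psi\rangle$. Then $\sum_o\pi(y,o)\le1$, so Gibbs' inequality gives
$$-\mathbb E\ln\pi(Z)\ge H(O\mid Y)=H(Z)-H(Y). \tag{6}$$
Let $P_\theta$ be the law of $Z$ given $\theta$. By (1), $P_\theta\le\pi$. So (6) gives $H(Z\mid\theta)\ge H(Z)-H(Y)$, that is, $\mathcal I\le H(Y)$.

Now suppose $0<\delta<1/4$. Take $a=3\delta/2$ in Lemma 1, so that $\beta\le2\delta$. Let $Q_{s,\theta'}(z)$ be the probability of $z$ when the machines receive independent inputs from $\mathcal N(\theta',(1-s^2)I_d)$.

Fix $\theta$ and $z=(y,o)$ with $\pi(z)>0$. Apply Lemma 1 to the functions $x\mapsto F_{j,y}(\theta+x)$ and the unit vector $\pi(z)^{-1/2}(C_{y,o}^{1/2}\otimes I)\psi$. By (1), $p_0=P_\theta(z)/\pi(z)$ and $p(s,u)=Q_{s,\theta+su}(z)/\pi(z)$. Hence
$$\ln P_\theta(z)\le(1-\beta)\,\mathbb E_{S,U}\ln Q_{S,\theta+SU}(z)+\beta\ln\pi(z).$$

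Average over $(\theta,Z)$, with $(S,U)$ independent of this pair, and write $\theta'=\theta+SU$. Gibbs' inequality and (6) give
$$H(Z\mid\theta)\ge(1-\beta)H(Z\mid\theta',S)+\beta\big(H(Z)-H(Y)\big).$$
The left side is $H(Z)-\mathcal I$. By Lemma 2, $H(Z\mid\theta',S)\ge H(Z)-\mathcal I/2$. Substituting gives $\frac{1+\beta}2\,\mathcal I\le\beta H(Y)$, and so $\mathcal I\le4\delta H(Y)$. Averaging over $R_{\rm pub}$ completes the proof. ∎

**Proof of Corollary 3.2.** Let $\theta$ be uniform on $\{\pm4\sqrt{R/d}\}^d\subseteq[-1,1]^d$. This prior has $\delta=4/\sqrt k$. Let $O$ be the vector of signs of $\hat\theta$.

A wrong sign costs at least $16R/d$ in squared error, so the expected fraction of wrong signs is at most $1/16$. Write $H_2$ for the binary entropy in bits. Fano's inequality, independence of the coordinates and concavity of $H_2$ give
$$I(\theta;O)\ge d\big(1-H_2(1/16)\big)\ln2\ge0.66\,d\ln2 .$$
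Theorem 3.1 bounds the left side by $\min\{1,16/\sqrt k\}\,B\ln2$. This proves the first two bounds.

For the third, abort the protocol and output arbitrary signs if it is about to exceed $16B$ bits. By Markov's inequality this happens with probability at most $1/16$. The resulting sign vector $O'$ has expected error fraction at most $1/8$, so
$$I(\theta;O')\ge d\big(1-H_2(1/8)\big)\ln2\ge0.3\,d .$$

At most $N=\lfloor16B\rfloor$ machines speak in the aborted protocol. A single party holding $N$ independent samples can simulate it, by assigning a fresh sample to each machine when that machine first speaks. These samples carry at most $Nd\delta^2/2\le128\,dB/k$ nats about $\theta$. Hence $B\ge k/500$. ∎

## C Upper Bound: Proof of Theorems 3.3 and 3.4

### C.1 The shared state

Set
$$\lambda=\min\Big\{1,\,3\sqrt{\tfrac{\ln m}m}\Big\},\qquad \varepsilon=\frac\eta{6m},\qquad \Delta=\Big\lceil\frac{2d}{\lambda m}+2\log_2\frac1\varepsilon\Big\rceil .$$
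Note that $\lambda m\ge3$.

Let $N_1,\dots,N_m\in\mathbb R^d$ be centered and jointly Gaussian. Different coordinates are independent, and within each coordinate the covariance is $I_m-\frac{1-\lambda}m\mathbf 1\mathbf 1^{\mathsf T}$. Then $\sum_jN_j\sim\mathcal N(0,\lambda mI_d)$. The square root of their joint density with respect to $\gamma^{\otimes m}$ is
$$\Psi(u_1,\dots,u_m)=\prod_{i=1}^dg\Big(\frac{\sum_ju_{j,i}}{\sqrt m}\Big),\qquad g(w)=\lambda^{-1/4}e^{-(1/\lambda-1)w^2/4}.$$

Let $\mathcal H\subset L^2(\gamma)$ be the space of polynomials of degree at most $\Delta$, and let $D=\binom{d+\Delta}\Delta$ be its dimension. The shared state $\psi$ is the normalized projection of $\Psi$ onto $\mathcal H^{\otimes m}$. Let $\mu$ be the probability measure with density $\psi^2$ with respect to $\gamma^{\otimes m}$.

**Lemma 3.** *The measure $\mu$ is within total variation distance $m\varepsilon$ of the law of $(N_1,\dots,N_m)$. Moreover $\ln D=O(q)$.*

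*Proof.* Write $g=\sum_lc_lh_l$ and $\tau=(1-\lambda)/(1+\lambda)$. A Gaussian integral gives
$$\sum_l\frac{c_lz^l}{\sqrt{l!}}=\mathbb E_{G\sim\mathcal N(0,1)}\,g(z+G)=(1-\tau^2)^{1/4}e^{-\tau z^2/2}.$$
So the odd coefficients vanish, and $c_{2l}^2=\sqrt{1-\tau^2}\binom{2l}l(\tau^2/4)^l$. For $z\ge0$ with $\tau z<1$ it follows that
$$\sum_lc_l^2z^l=\Big(1-\frac{\tau^2}{1-\tau^2}(z^2-1)\Big)^{-1/2}.$$

The Hermite generating function also gives
$$h_l\Big(\frac{w_1+\dots+w_m}{\sqrt m}\Big)=\sum_{l_1+\dots+l_m=l}\Big(\frac{l!}{m^l\prod_jl_j!}\Big)^{1/2}\prod_jh_{l_j}(w_j).$$
View the squared Hermite coefficients of $\Psi$ as a probability distribution on degrees. In each coordinate, independently, the total degree is $l$ with probability $c_l^2$. Given $l$, the share $l_j$ of machine $j$ is $\mathrm{Bin}(l,1/m)$.

We have $\tau^2/(1-\tau^2)\le1/(4\lambda)$ and $(1+1/m)^2-1\le3/m$. Therefore
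$$\mathbb E\,2^{l_j}=\sum_lc_l^2\Big(1+\frac1m\Big)^l\le\Big(1-\frac3{4\lambda m}\Big)^{-1/2}\le e^{1/(\lambda m)}.$$
The degree of machine $j$, summed over coordinates, thus exceeds $\Delta$ with probability at most $2^{-\Delta}e^{d/(\lambda m)}\le\varepsilon^2$.

A union bound gives $\langle\psi,\Psi\rangle^2\ge1-m\varepsilon^2$. The total variation distance between the densities $\psi^2$ and $\Psi^2$ is at most $(1-\langle\psi,\Psi\rangle^2)^{1/2}\le m\varepsilon$.

Finally, $\ln D\le\Delta\big(1+\ln(1+d/\Delta)\big)$ and $d/\Delta\le\min\{m,d\}$. Hence
$$\ln D=O\Big(\frac{d\log m}{\lambda m}+\log\frac1\varepsilon\,\log2d\Big)=O(q).\qquad∎$$

### C.2 The measurement

Identify $\mathcal H$ with $\mathbb C^D$ through the Hermite basis, and put $\mathbf h(u)=(h_\alpha(u))_{|\alpha|\le\Delta}$. Then
$$\int\mathbf h\mathbf h^{\mathsf T}d\gamma=I,\qquad \big\langle\mathbf h(u_1)\otimes\cdots\otimes\mathbf h(u_m),\psi\big\rangle=\psi(u_1,\dots,u_m).$$
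Let $\rho_w(\xi)=e^{\langle w,\xi\rangle-\|w\|^2/2}$ be the density of $\mathcal N(w,I_d)$ with respect to $\gamma$. Set
$$\Lambda=De^{\lambda d+d/m}\varepsilon^{-2},\qquad M=\big\lceil12\Lambda\varepsilon^{-2}\ln(D/\varepsilon)\big\rceil .$$

Call $\xi$ *good for $w$* if $\rho_w(\xi)\|\mathbf h(\xi-w)\|^2\le\Lambda$. Define
$$E_w(\xi)=\rho_w(\xi)\,\mathbf h(\xi-w)\mathbf h(\xi-w)^{\mathsf T}\cdot\mathbf 1\{\xi\text{ is good for }w\}.$$
Then $0\preceq E_w(\xi)\preceq\Lambda I$ and $\int E_w\,d\gamma\preceq I$.

> **Protocol 1: entangled averaging**
>
> **Inputs:** Machine $j$ has $x_j$ and the $j$th register of $\psi$. The public randomness consists of independent vectors $\xi_j^{(l)}\sim\gamma$ for $j\in[m]$ and $l\in[M]$.
>
> 1. Machine $j$ sets $w_j=\sqrt\lambda\,x_j$ and $P_{j,l}=E_{w_j}(\xi_j^{(l)})/((1+\varepsilon)M)$.
> 2. It checks whether $\sum_lP_{j,l}\preceq I$. If not, it sends "fail".
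> 3. Otherwise it measures its register with the operators $P_{j,1},\dots,P_{j,M}$ and $I-\sum_lP_{j,l}$. It sends the index $l_j$, or "fail" for the last outcome.
>
> **Output:** $\frac1{m\sqrt\lambda}\sum_j\xi_j^{(l_j)}$, or $0$ if some machine failed.

**Proof of Theorem 3.3.** Each register has $\lceil\log_2D\rceil=O(q)$ qubits. Each message has length
$$\lceil\log_2(M+1)\rceil=O\big(\ln D+\lambda d+d/m+\log(1/\varepsilon)\big)=O(q).$$

Let $a_j(\xi)$ be the probability that the check in step 2 passes, given $\xi_j^{(1)}=\xi$. Since $\Lambda\le\varepsilon M/2$, the check passes whenever
$$\Big\|\sum_{l\ge2}E_{w_j}(\xi_j^{(l)})\Big\|\le(1+\varepsilon/2)M .$$
Fact 2 therefore gives $a_j(\xi)\ge1-De^{-\varepsilon^2M/(12\Lambda)}\ge1-\varepsilon$ for every $\xi$.

Consider the selected vectors $(\xi_j^{(l_j)})_j$ on the event that no machine fails. The codebooks are independent, and all $M^m$ index tuples contribute equally. So these vectors have the following sub-probability density with respect to $\gamma^{\otimes m}$:
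$$\prod_j\frac{a_j(\xi_j)}{1+\varepsilon}\cdot\Big\langle\psi,\bigotimes_jE_{w_j}(\xi_j)\,\psi\Big\rangle .$$
This is at least
$$(1-2m\varepsilon)\;\psi(\xi_1-w_1,\dots,\xi_m-w_m)^2\prod_j\rho_{w_j}(\xi_j)\cdot\mathbf 1\{\text{each }\xi_j\text{ is good for }w_j\}. \tag{7}$$
Without the first factor and the indicator, (7) is the density of $(u_j+w_j)_j$ for $u\sim\mu$.

We next bound the probability of a bad vector. Each $N_j$ has law $\mathcal N(0,vI_d)$ with $1-1/m\le v\le1$. Its density with respect to $\gamma$ is at most $v^{-d/2}\le e^{d/m}$. Hence
$$\mathbb E\|\mathbf h(N_j)\|^2\le De^{d/m},\qquad \mathbb E\,\rho_{w_j}(N_j+w_j)\le e^{\|w_j\|^2}\le e^{\lambda d}.$$
Two applications of Markov's inequality show that $N_j+w_j$ is bad with probability at most $2\varepsilon$. By Lemma 3, for $u\sim\mu$ some $u_j+w_j$ is bad with probability at most $3m\varepsilon$.

Thus (7) has mass at least $1-5m\varepsilon$. The law of the selected vectors is therefore within $5m\varepsilon$ of the shifted measure $\mu$, and within $6m\varepsilon=\eta$ of the law of $(N_j+w_j)_j$. Under the latter law the output is
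$$\frac1m\sum_jx_j+\frac1{m\sqrt\lambda}\sum_jN_j\ \sim\ \mathcal N\Big(\frac1m\sum_jx_j,\ \frac1mI_d\Big).\qquad∎$$

### C.3 From averaging to estimation

**Proof of Theorem 3.4.** Divide all inputs by $\sigma_0$. Then $X_j\sim\mathcal N(\vartheta,I_d)$ with $\vartheta=\theta/\sigma_0$, and we need mean squared error $O(1/k)$ in each coordinate.

A *rough message* clips each coordinate of $X_j$ to $[-1/\sigma_0,1/\sigma_0]$ and rounds it to a multiple of $1/2$. It has $O(d\log(2+1/\sigma_0))$ bits. Its error in coordinate $i$ is at most $|X_{j,i}-\vartheta_i|+1/4$. If $k<200$, one rough message proves the theorem. So assume $k\ge200$.

*Rough estimate.* The first $K=\lceil36\ln k\rceil\le k$ machines send rough messages. Let $\tilde\vartheta$ be their coordinatewise median.

Each value is within $5/4$ of $\vartheta_i$ with probability at least $2/3$. Hoeffding's inequality gives
$$\Pr\big[|\tilde\vartheta_i-\vartheta_i|>5/4\big]\le e^{-K/18}\le k^{-2}.$$
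At least half of the values are as far from $\vartheta_i$ as the median is. Hence
$$\mathbb E|\tilde\vartheta_i-\vartheta_i|^4\le2\,\mathbb E\big(|X_{1,i}-\vartheta_i|+1/4\big)^4=O(1).$$

*Fine estimate.* In the same round, the first $k$ machines run Protocol 1 with $\eta=1/k$ on the vectors $(\cos X_{j,i},\sin X_{j,i})_{i\in[d]}\in\mathbb R^{2d}$. Read the output as $\hat z\in\mathbb C^d$. Its target is
$$z_i=\mathbb E\,e^{\mathrm iX_{j,i}}=e^{-1/2}e^{\mathrm i\vartheta_i}.$$
Under the ideal Gaussian output law, $\mathbb E|\hat z_i-z_i|^2\le3/k$.

Let $\omega_i\in[0,\pi]$ be the angle between $\hat z_i$ and $z_i$, with the convention $\arg0=0$. We always have $\omega_i\le\pi|\hat z_i-z_i|/|z_i|$. So under the actual output law,
$$\mathbb E\,\omega_i^2\le 3e\pi^2/k+\pi^2\eta=O(1/k).$$

The center takes $\hat\vartheta_i$ to be the value of $\arg\hat z_i$ in $(\tilde\vartheta_i-\pi,\tilde\vartheta_i+\pi]$. There are three cases.

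- If $|\tilde\vartheta_i-\vartheta_i|\le5/4$ and $\omega_i\le\pi/2$, the error equals $\omega_i$.
- If $|\tilde\vartheta_i-\vartheta_i|\le5/4$ and $\omega_i>\pi/2$, the error is at most $\pi+5/4\le3\omega_i$.
- Otherwise the error is at most $\pi+|\tilde\vartheta_i-\vartheta_i|$. This case has probability at most $k^{-2}$, so by Cauchy–Schwarz it contributes $O(1/k)$ to the mean squared error.

Thus $\hat\theta=\sigma_0\hat\vartheta$ has loss $O(d\sigma_0^2/k)$. Adding the lengths of the rough messages and the messages of Protocol 1 gives the stated cost. ∎

## D Unentangled Machines: Proof of Theorem 3.5

Fix $R_{\rm pub}$ and $\theta$. Let $\mathsf M_j$ consist of message $j$ together with the center's share of the $j$th initial state. The center measures the product state of $\mathsf M_1,\dots,\mathsf M_m$.

Let $\mathcal J_{j,i}$ be the quantum Fisher information of $\mathsf M_j$ about $\theta_i$, defined by the symmetric logarithmic derivative. This quantity is additive over product states, and it equals the largest classical Fisher information of any measurement [23].

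Write $X_j=\theta+\sigma_0G$, and let $W$ be the outcome of an optimal measurement of $\mathsf M_j$ for $\theta_i$. The score of $W$ is $\mathbb E[G_i\mid W]/\sigma_0$. A distribution with mean $t$ has relative entropy at least $t^2/2$ from $\mathcal N(0,1)$. With Holevo's bound, this gives
$$\sigma_0^2\,\mathcal J_{j,i}=\mathbb E\big(\mathbb E[G_i\mid W]\big)^2\le2I(G_i;W)\le2I(G_i;\mathsf M_j).$$

The $G_i$ are independent, and the center's share alone is independent of $G$. Therefore
$$\sum_iI(G_i;\mathsf M_j)\le I(G;\mathsf M_j)\le2q_j\ln2 .$$

Put $Q=\sum_jq_j$. For every $\theta$, the Fisher information matrix of $(R_{\rm pub},\hat\theta)$ then has trace at most $4Q\ln2/\sigma_0^2$. The van Trees inequality [24], with prior density $\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^d$, gives
$$R\ge\frac{d^2}{4Q\ln2/\sigma_0^2+\pi^2d}.$$
Since $R\le d/20$, we have $\pi^2d\le d^2/(2R)$. Hence $Q\ge d^2\sigma_0^2/(8R\ln2)\ge dk/6$. ∎
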